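# A SHORT PROOF OF THE STRONG CONVERGENCE RATE FOR A RECURSIVE DENSITY ESTIMATOR OF END SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Y. Li's almost sure rate for the recursive kernel density estimator of an extended negatively dependent sample. The kernel has bounded variation and satisfies the usual moment conditions, and the bandwidths are nonincreasing and $O(n^{-1/6})$. The density either has a bounded second derivative, or is bounded and twice differentiable at the point considered. The proof applies the definition of the dependence to one product of mean-one factors, and needs no exponential tail inequality or variance estimate. It also removes the iterated logarithm from the bound and yields the rate for the hazard rate estimator.

*Mathematics subject classification (2010):* 62G05, 62G20.

*Keywords and phrases:* END sequence, recursive density estimator, hazard rate, strong convergence rate.

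## 1. Introduction

Following Liu ([1], 2009), we call a sequence $\{X_n, n\ge 1\}$ extended negatively dependent (END) when there is a constant $M>0$ such that, for every $n$ and all real $x_1,\dots,x_n$,

$$P\Big(\bigcap_{j=1}^n\{X_j>x_j\}\Big)\le M\prod_{j=1}^nP(X_j>x_j),\qquad P\Big(\bigcap_{j=1}^n\{X_j\le x_j\}\Big)\le M\prod_{j=1}^nP(X_j\le x_j).\tag{1.1}$$

Basic properties of such sequences appear in Liu ([2], 2010). Probability inequalities for them appear in Shen ([3], 2011) and Wang et al. ([4], 2015).

In this paper $\{X_n\}$ is END, and each $X_n$ has density $f$ and distribution function $F$. Stationarity is not required. Given a kernel $K$ and bandwidths $h_j>0$, the recursive estimator of Wolverton and Wagner ([5], 1969) is

$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{h_j}K\Big(\frac{x-X_j}{h_j}\Big).\tag{1.2}$$

The hazard rate $r(x)=f(x)/(1-F(x))$ is estimated by

$$r_n(x)=\frac{f_n(x)}{1-F_n(x)},\qquad F_n(x)=\frac1n\sum_{j=1}^nI(X_j\le x).\tag{1.3}$$

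Li and Yang ([6], 2005) found strong convergence rates for (1.2) under negative association, and Li ([7], 2017) treated END samples. Li's proof uses the stability of END under monotone maps, a Bernstein-type inequality from [4], variance bounds and a bias lemma from [6]. For the hazard rate it also uses a uniform rate for $F_n$, obtained by discretization.

The later work known to us also relies on exponential tail inequalities. Li et al. ([8], 2018) and El Alem et al. ([9], 2024) use them for widely orthant dependent samples. Ba et al. ([10], 2026) use one for the nonrecursive estimator under a related dependence condition.

Our aim is to prove the main theorem of [7], Theorem 2.1 there, directly from (1.1). We replace the exponential of a centered sum $\sum Y_j$ by the product $\prod(1+tY_j)$. Each factor has mean exactly one, so there is no moment generating function or variance to estimate, and no tail bound to optimize. The same lemma handles $F_n(x)$, so the discretization is not needed either. No result on dependent variables is quoted in the proofs.

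The ingredients are known. Such products, together with the inequality $\log(1+z)\ge z-z^2$, drive the proof of the bounded strong law by Shafer and Vovk ([11], 2001, Chapter 3). Kumon and Takemura ([12], 2005) used them to obtain the rate $\sqrt{\log n/n}$ in a forecasting game, and related products occur in Azuma ([13], 1967). The bound (3.1) below, which we reprove in one line, is a case of the END product inequality in [2]. For mean-one factors and $M=1$, see also Chi et al. ([14], 2022). Our contribution is to combine these devices into a direct proof of Li's theorem.

Limits are taken as $n\to\infty$, and we write $b_n=\min_{j\le n}h_j$. Thus $b_n=h_n$ for nonincreasing bandwidths.

## 2. Main results

Fix a point $x\in\mathbb R$.

**ASSUMPTIONS.**

(A1) $K\in L_1$ has bounded variation on $\mathbb R$, and $\int K(u)\,du=1$, $\int uK(u)\,du=0$, $\int u^2|K(u)|\,du<\infty$.

(A2) $0<h_n=O(n^{-\nu})$ for some $\nu\ge1/6$.

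(A3) $f'(x)$ exists, and there is a constant $L$ such that $|f(x+s)-f(x)-sf'(x)|\le Ls^2$ for all $s\in\mathbb R$.

By Taylor's formula, (A3) holds if $f''$ is bounded on $\mathbb R$. It also holds if $f$ is bounded and $f''(x)$ exists: use Taylor's formula for small $|s|$ and boundedness for the remaining $s$.

**THEOREM 2.1.** *Let $\{X_n\}$ be END with common density $f$, and assume (A1)–(A3). Then*

$$f_n(x)-f(x)=O\bigg(\sqrt{\frac{\log n}{nb_n^2}}\bigg)\quad a.s.\tag{2.1}$$

*In particular, if $\{h_n\}$ is nonincreasing, or merely $h_n=O(b_n)$, then for every $l>0$,*

$$\big[nh_n^2/(\log n(\log\log n)^l)\big]^{1/2}\,(f_n(x)-f(x))\to0\quad a.s.\tag{2.2}$$

**THEOREM 2.2.** *If in addition $F(x)<1$, both assertions of Theorem 2.1 hold with $r_n(x)-r(x)$ in place of $f_n(x)-f(x)$.*

**REMARK 2.1.** Conclusion (2.2) is Theorem 2.1 of [7], and our Theorem 2.2 contains Theorem 2.3 of [7]. We have made explicit three points that the statements there leave implicit.

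(a) The proof in [7] uses $h_n\downarrow0$, although the listed assumptions omit monotonicity.

(b) The condition $x\in C^2(f)$ in [7] asks that $f''$ be bounded and continuous. Assumption (A3) covers the global reading of this condition. It also covers the local reading for bounded $f$, and boundedness of $f$ is taken for granted in the proof of Theorem 2.3 of [7].

(c) The constant $M$ does not depend on $n$, as in the proofs in [7].

Remark 4.1 shows that (2.2) becomes false if any one of these conventions is simply dropped. The condition $nh_n\to\infty$ of [7] is not needed.

**REMARK 2.2.** The two other theorems of [7], numbered 2.2 and 2.4 there, state a faster rate when $K$ is a monotone density. Their proof uses monotonicity on all of $\mathbb R$. A monotone integrable function on $\mathbb R$ is identically zero, so no such kernel exists and those statements hold vacuously. We do not claim the faster rate for kernels that are monotone only on their support.

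## 3. An auxiliary result

**LEMMA 3.1.** *Let $\{X_n\}$ be END with common density $f$, and let $g_{nj}:\mathbb R\to[0,1]$, $1\le j\le n$, be nonincreasing functions. Put $Y_{nj}=g_{nj}(X_j)-Eg_{nj}(X_j)$. Then almost surely, for all large $n$,*

$$\Big|\sum_{j=1}^nY_{nj}\Big|\le3\sqrt{n\log n}.$$

*Proof.* Fix a sign. For $n\ge9$ put

$$t_n=\pm\sqrt{\frac{\log n}{n}},\qquad W_n=\prod_{j=1}^n(1+t_nY_{nj}),$$

so that $|t_nY_{nj}|\le|t_n|\le1/2$.

By monotonicity, the events $\{1+t_nY_{nj}>s_j\}$, $j\le n$, confine the $X_j$ to half-lines pointing in the same direction. Hence (1.1) applies to them: finite endpoints have probability zero, and infinite endpoints are covered by taking limits. Writing each factor $w$ of $W_n$ as $\int_0^\infty I(w>s)\,ds$ and using Tonelli's theorem, we get

$$EW_n=\int_{(0,\infty)^n}P\Big(\bigcap_{j=1}^n\{1+t_nY_{nj}>s_j\}\Big)\,ds\le M\prod_{j=1}^nE(1+t_nY_{nj})=M.\tag{3.1}$$

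Thus $\sum_nW_n/n^2$ has finite mean, so almost surely $W_n\le n^2$ for all large $n$. Since $z\le\log(1+z)+z^2$ for $|z|\le1/2$, for these $n$ we have

$$t_n\sum_{j=1}^nY_{nj}\le\log W_n+nt_n^2\le3\log n.$$

The two choices of sign give the lemma. $\square$

## 4. Proofs of main results

*Proof of Theorem 2.1.* Being integrable and of bounded variation, $K$ tends to $0$ at $-\infty$. Jordan's decomposition therefore gives $K=c(K_1-K_2)$, with $c>0$ and $K_1,K_2:\mathbb R\to[0,1]$ nondecreasing. Apply Lemma 3.1, for $i=1,2$, to

$$g_{nj}(y)=\frac{b_n}{h_j}K_i\Big(\frac{x-y}{h_j}\Big).$$

This shows that almost surely, for all large $n$,

$$nb_n|f_n(x)-Ef_n(x)|\le6c\sqrt{n\log n}.\tag{4.1}$$

By a change of variables and (A1)–(A3),

$$\begin{aligned}nb_n|Ef_n(x)-f(x)|&=b_n\Big|\sum_{j=1}^n\int K(u)\big[f(x-h_ju)-f(x)+h_juf'(x)\big]\,du\Big|\\&\le Lb_n\sum_{j=1}^nh_j^2\int u^2|K(u)|\,du=O(n^{-1/6}\,n^{2/3})=O(\sqrt n).\end{aligned}\tag{4.2}$$

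Adding (4.1) and (4.2) proves (2.1). If $h_n=O(b_n)$, the expression in (2.2) is then $O((\log\log n)^{-l/2})$ almost surely, and so tends to $0$. $\square$

*Proof of Theorem 2.2.* Lemma 3.1 with $g_{nj}(y)=I(y\le x)$ gives $F_n(x)-F(x)=O(\sqrt{\log n/n})$ almost surely. In particular $1-F_n(x)\to1-F(x)>0$, and for large $n$,

$$r_n(x)-r(x)=\frac{f_n(x)-f(x)+r(x)\,(F_n(x)-F(x))}{1-F_n(x)}.$$

As $\{b_n\}$ is bounded, both assertions follow from (2.1). $\square$

**REMARK 4.1.** The following examples justify the three conventions in Remark 2.1. They play no part in the proofs above. In each, $x=0$, the sample is strictly stationary, (A1) and (A2) hold, and $nh_n\to\infty$.

(a) *The bandwidths cannot oscillate freely.* Let the $X_j$ be independent standard normal variables, and let $K(u)=I(|u|\le1/2)$. Take $h_n=n^{-1/6}$ for even $n$ and $h_n=n^{-5/6}$ for odd $n$. Along even $m$, (2.2) would imply

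$$mf_m(0)-(m-2)f_{m-2}(0)=o(m^{2/3}\log m)\quad a.s.$$

However, $\sum_{n\text{ odd}}P(|X_n|\le h_n/2)=\infty$. By the second Borel–Cantelli lemma, the left side is almost surely at least $(m-1)^{5/6}$ for infinitely many even $m$. So (2.2) fails.

(b) *Smoothness of $f$ near $x$ is not enough by itself.* Let the $X_j$ be independent copies of $1+e^{-1/U}$, with $U$ uniform on $(0,1)$. Then $f$ vanishes near $0$. Take $h_1=1$, and $h_j=2^{-k}$ on the block $64^{k-1}<j\le64^k$, $k\ge1$. Let

$$K(u)=a\sum_{k\ge1}k^{-2}I\big(2^k\le|u|\le2^k+16^{-k}\big),$$

with $a>0$ chosen so that $\int K=1$.

For $j$ in the $k$th block, the event $X_j\le1+32^{-k}$ has probability $1/(k\log32)$, and on it the $j$th summand in (1.2) equals $a2^k/k^2$. By Chebyshev's inequality, at least $64^k/(4k)$ of these events occur, with probability tending to one. In that case $f_{64^k}(0)\ge a2^k/(4k^3)$, which tends to infinity. So (2.2) fails.

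(c) *The constant $M$ cannot depend arbitrarily on $n$.* Let $\theta$ be uniform on $\{0,1\}$ and, given $\theta$, let the $X_j$ be independent $N(\theta,1)$ variables. Both conditional densities are at most $2f$, so (1.1) holds with $2^n$ in place of $M$. Take $K$ as in (a) and $h_n=n^{-1/6}$, and write $\varphi$ for the standard normal density. Theorem 2.1, applied conditionally on $\theta$, gives $f_n(0)\to\varphi(\theta)$ almost surely. This limit differs from $f(0)=(\varphi(0)+\varphi(1))/2$, so (2.2) fails.
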